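# A SHORT PROOF OF THE MINIMAX RATE FOR CONVEX NEURAL PREFERENCE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a two-layer ReLU reward that uses $s$ of $P$ activation patterns in dimension $d$. A recent paper shows that its differences can be estimated from $n$ Bradley–Terry comparisons at the rate $s[d+\log(P/s)]/n$, and no faster. We give short, self-contained proofs of both statements. The lower bound follows from one explicit product formula and one application of Jensen's inequality. It needs no packing, Fano inequality or counting of balls, and it treats the two terms of the rate together. The upper bounds follow from one orthogonal projection of the noise, without nets or order statistics. All constants improve. The lower bound no longer requires large dimensions, and the optimal upper bound no longer requires a strengthened restricted eigenvalue condition.

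## 1 INTRODUCTION

Reward models for language-model training are fitted to binary comparisons, so it matters how many comparisons a nonlinear reward head needs. Anonymous (2026), hereafter *the source paper*, answers this for two-layer ReLU heads in the convex formulation of Pilanci & Ergen (2020). Its main theorem (Theorem 1) is a minimax lower bound of order $s[d+\log(P/s)]/n$. The proof builds one Varshamov–Gilbert packing for coefficients and another for supports, thins both at random, and applies Fano's inequality to each. Its matching upper bound (Theorem 3) uses nets and ordered block scores under a strengthened restricted eigenvalue condition, in the line of Bellec et al. (2018) and Dedieu (2019).

Packings are the classical route to such lower bounds (Raskutti et al., 2011; Lounici et al., 2011). The simplest earlier route we know is that of Duchi & Wainwright (2013), who treat scalar coefficients in Gaussian noise. Liu & Scarlett (2019) apply it to a prior with one signed coordinate in each bin. That route avoids packings, but it still needs a Fano inequality for approximate recovery, a mutual information bound, and binomial estimates for the size of a ball. This leads us to ask: *can both terms of the rate be obtained from one direct computation?*

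They can. We place one random sign vector in each of $s$ bins of patterns. The Laplace transform of the squared distance then factors over bins and has a closed form. At the argument $t=[d+\log(P/s)]/d$, this formula captures the cost of the signs and of the support at once. Jensen's inequality turns it into a risk bound. That last step is the Donsker–Varadhan change of measure, and it is not new: Majumdar (2023, Theorem 5.1) states it for general losses, and Zhang (2006) and Chen et al. (2016) give related bounds. Our contribution is the choice of prior and argument that leaves nothing to count.

For the upper bounds, we project the noise onto the blocks that fit it best under a cardinality penalty. The residual is then automatically weakly correlated with every block. Dalalyan et al. (2017) use such a projection for a fixed set of columns, and Bellec (2017) obtains related bounds for arbitrary normalized designs by Maurey's method. Choosing the set from the noise is an energy-increment argument in the spirit of Frieze & Kannan (1999). We bound the projection with the weighted sum over models of Birgé & Massart (2001) and the Gaussian linearization used by Hsu et al. (2012). These references are for credit only. No result from them, or from the source paper, is assumed below.

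## 2 CONVEX NEURAL PREFERENCE LEARNING

### 2.1 Preference model and reward class

Comparison $i\in[n]$ has fixed representations $h_{i1},h_{i0}\in\mathbb R^d$ and a label $Y_i\in\{-1,+1\}$. Given a margin vector $\eta\in\mathbb R^n$, the labels have law

$$\mathbb P_\eta(y)=\prod_{i=1}^n\sigma(y_i\eta_i),\qquad \sigma(z)=(1+e^{-z})^{-1}.$$

Gaussian directions $g_1,\dots,g_P$, on which we condition, define $P$ distinct activation patterns. Let $A=[A_1\cdots A_P]$, where $A_p\in\mathbb R^{n\times d}$ has $i$th row

$$\mathbf 1\{h_{i1}^\top g_p\ge0\}\,h_{i1}^\top-\mathbf 1\{h_{i0}^\top g_p\ge0\}\,h_{i0}^\top.\tag{1}$$

The cone of pattern $p$ is

$$\mathcal K_p=\{x:(2\cdot\mathbf 1\{h_{ij}^\top g_p\ge0\}-1)\,h_{ij}^\top x\ge0\text{ for all }i,j\},$$

and the coefficient block $u_p$ ranges over $\mathcal K_p-\mathcal K_p$. Almost surely $g_p$ is orthogonal to no nonzero $h_{ij}$, so it is interior to $\mathcal K_p$. Hence $\mathcal K_p-\mathcal K_p=\mathbb R^d$, as the packings of the source paper also require.

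Write $\|x\|_n^2=\|x\|_2^2/n$, and let $\operatorname{supp}(u)$ be the set of nonzero blocks of $u\in\mathbb R^{dP}$. For $1\le s\le P$ and $M>0$, the margin class and its minimax risk are

$$\mathcal G_{s,M}=\{Au:|\operatorname{supp}(u)|\le s,\ \|Au\|_\infty\le M\},\qquad \mathfrak R_n(\mathcal G_{s,M})=\inf_{\widehat\eta}\sup_{\eta\in\mathcal G_{s,M}}\mathbb E_\eta\|\widehat\eta-\eta\|_n^2.$$

Throughout, $L=d+\log(P/s)$ and $\mu_M=\sigma(M)[1-\sigma(M)]=\min_{|z|\le M}\sigma'(z)$.

### 2.2 Convex estimator

Define

$$\gamma_p(x)=\inf\{\|v\|_2+\|w\|_2:v,w\in\mathcal K_p,\ v-w=x\},\qquad\Gamma(u)=\sum_p\gamma_p(u_p).$$

The triangle inequality gives $\gamma_p\ge\|\cdot\|_2$. Since decompositions can be added, rescaled and swapped, $\gamma_p$ is a norm. The estimator is any

$$\widehat u\in\underset{\|Au\|_\infty\le M}{\arg\min}\ \Big\{-\frac1n\log\mathbb P_{Au}(Y)+\lambda\Gamma(u)\Big\}.\tag{2}$$

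## 3 THEORETICAL ANALYSIS

Assumptions and theorems are numbered as in the source paper. The proofs are in Appendices A–C.

### 3.1 Minimax lower bound

**Assumption 1.** For some $0<\phi_-\le\phi_+$, we have $\phi_-\|u\|_2^2\le\|Au\|_n^2\le\phi_+\|u\|_2^2$ whenever $|\operatorname{supp}(u)|\le2s$.

**Theorem 1 (Minimax lower bound).** *Let Assumption 1 hold, let $\max_{i,j}\|h_{ij}\|_2\le\sqrt d$, and let $1\le s\le P/2$. For all $n\ge4s^2dL/(\phi_+M^2)$,*

$$\mathfrak R_n(\mathcal G_{s,M})\ge\frac{\phi_-}{16\phi_+}\cdot\frac{s[d+\log(P/s)]}{n}.$$

The source paper also requires $sd$ and $s\lfloor\log_2\lfloor P/s\rfloor\rfloor$ to be large, which we do not need. Its proof passes through two bounds valid for every $n$. A small change to our proof gives one bound that dominates both.

**Proposition 1.** *Under the hypotheses of Theorem 1, but with no condition on $n$,*

$$\mathfrak R_n(\mathcal G_{s,M})\ge\frac{\phi_-}{16}\min\Big\{\frac{sL}{\phi_+n},\ \frac{M^2}{8\log(64n)}\Big\}.$$

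**Remark 1.** The source paper calls its constant universal, but the last line of its proof sets it to a universal multiple of $\phi_-/\phi_+$, as here. Some dependence on the design constants is necessary. Appendix D, which the other proofs do not use, gives an example.

### 3.2 Estimation upper bound

Now let $Y\sim\mathbb P_{Au^\star}$, where $\|Au^\star\|_\infty\le M$ and $S=\operatorname{supp}(u^\star)$ has at most $s$ elements.

**Assumption 2.** $\|A_px\|_n\le2\|x\|_2$ for all $p\in[P]$ and $x\in\mathbb R^d$.

**Assumption 3.** For some $\kappa>0$, we have $\|Au\|_n^2\ge\kappa\sum_{p\in S}\gamma_p(u_p)^2$ whenever $\Gamma(u_{S^c})\le3\Gamma(u_S)$.

**Theorem 2 (Estimation upper bound).** *Let Assumptions 2 and 3 hold. For $\delta\in(0,1)$, put $K=d\log5+\log(2P/\delta)$ and $\lambda=\sqrt{32K/n}$. With probability at least $1-\delta$,*

$$\|A(\widehat u-u^\star)\|_n^2\le\frac{72\,sK}{\mu_M^2\kappa n}.$$

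The source paper has the same $\lambda$ and the constant $288$.

### 3.3 Minimax-optimal estimation upper bound

**Theorem 3 (Minimax-optimal upper bound).** *Let Assumptions 2 and 3 hold, with $\kappa$ decreased if necessary so that $\kappa\le4$.*

*(a) For $\delta\in(0,1)$, put $K_s=d\log5+\log(6P/(s\delta))$ and $\lambda=8\sqrt{K_s/n}$. With probability at least $1-\delta$,*

$$\|A(\widehat u-u^\star)\|_n^2\le\frac{196\,sK_s}{\mu_M^2\kappa n}.$$

*(b) For $\lambda=\sqrt{32L/n}$, we have $\mathbb E\|A(\widehat u-u^\star)\|_n^2\le128\,sL/(\mu_M^2\kappa n)$.*

Part (b) bounds the expected loss, which is the quantity in Theorem 1. The source paper proves (a) with the same $\lambda$ and with $576/\widetilde\kappa$ in place of $196/\kappa$. It replaces Assumption 3 by the following condition, in which $J$ indexes the $s$ largest values $\gamma_p(u_p)$ and $\Gamma_{2,s}(u)^2=\sum_{p\in J}\gamma_p(u_p)^2$.

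**Assumption 4.** For some $\widetilde\kappa>0$, we have $\|Au\|_n^2\ge\widetilde\kappa\,\Gamma_{2,s}(u)^2$ whenever $\Gamma(u_{J^c})\le2\Gamma(u_J)+\sqrt s\,\Gamma_{2,s}(u)$.

**Remark 2.** Our statement contains the original one. If $\Gamma(u_{S^c})\le3\Gamma(u_S)$, then $\Gamma(u)\le4\Gamma(u_S)\le4\Gamma(u_J)$, so

$$\Gamma(u_{J^c})\le3\Gamma(u_J)\le2\Gamma(u_J)+\sqrt s\,\Gamma_{2,s}(u).$$

Also $\Gamma_{2,s}(u)^2\ge\sum_{p\in S}\gamma_p(u_p)^2$. Thus Assumption 4 gives Assumption 3 with $\kappa=\widetilde\kappa$. Applying Assumptions 2 and 4 to a vector with one nonzero block gives $\widetilde\kappa\le4$.

## 4 CONCLUSION

The lower bound for sparse ReLU preference learning comes from a product over bins, and the upper bound from a product over patterns. The rate-optimal calibration needs only the ordinary restricted eigenvalue condition. Like the source paper, we treat error on the observed comparisons, conditionally on the patterns. We have not revisited its algorithm or its bound for misspecified rewards.

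## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## REFERENCES

Anonymous. Finite-sample guarantees for convex neural preference learning. Under review at ICLR 2027, 2026.

P. C. Bellec. Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. arXiv:1705.10696, 2017.

P. C. Bellec, G. Lecué, and A. B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Annals of Statistics*, 46(6B), 2018.

P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37(4), 2009.

L. Birgé and P. Massart. Gaussian model selection. *Journal of the European Mathematical Society*, 3, 2001.

X. Chen, A. Guntuboyina, and Y. Zhang. On Bayes risk lower bounds. *Journal of Machine Learning Research*, 17, 2016.

A. S. Dalalyan, M. Hebiri, and J. Lederer. On the prediction performance of the Lasso. *Bernoulli*, 23(1), 2017.

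A. Dedieu. Improved error rates for sparse (group) learning with Lipschitz loss functions. arXiv:1910.08880, 2019.

J. C. Duchi and M. J. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19(2), 1999.

D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17, 2012.

Z. Liu and J. Scarlett. Information-theoretic lower bounds for compressive sensing with generative models. arXiv:1908.10744, 2019.

K. Lounici, M. Pontil, S. van de Geer, and A. B. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Annals of Statistics*, 39(4), 2011.

A. Majumdar. Fundamental tradeoffs in learning with prior information. In *ICML*, 2023. arXiv:2304.13479.

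M. Pilanci and T. Ergen. Neural networks are convex regularizers: exact polynomial-time convex optimization formulations for two-layer networks. In *ICML*, 2020.

G. Raskutti, M. J. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57(10), 2011.

T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Transactions on Information Theory*, 52(4), 2006.

## A PROOF OF THEOREM 1

### A.1 Technical lemmas

For $Y\sim\mathbb P_\eta$, let $\zeta$ be the centered noise, $\zeta_i=\mathbf 1\{Y_i=1\}-\sigma(\eta_i)$.

**Lemma 1.** *For all $x\in\mathbb R^n$, we have $\log[\mathbb P_{\eta+x}(Y)/\mathbb P_\eta(Y)]\ge\langle x,\zeta\rangle-\|x\|_2^2/8$.*

*Proof.* The log-likelihood has gradient $\zeta$ at $\eta$. Its Hessian is everywhere diagonal, with entries $-\sigma'\ge-1/4$. Apply Taylor's theorem. □

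Put $m=\lfloor P/s\rfloor\ge2$ and $t=L/d\ge1$. Fix $s$ disjoint bins in $[P]$, each with $m$ patterns. Let $V\subset\mathbb R^{dP}$ consist of the vectors that have exactly one block from $\{-1,+1\}^d$ in each bin and are zero elsewhere.

**Lemma 2.** *If $v$ is uniform on $V$, then $\mathbb E\,e^{-t\|v-w\|_2^2}\le e^{-2sL/5}$ for every $w\in V$.*

*Proof.* The bins are independent. In a given bin, $v$ and $w$ use the same pattern with probability $1/m$, and then each differing sign adds $4$ to $\|v-w\|_2^2$. Otherwise the bin adds $2d$. Since $e^{-2td}=e^{-2d}(s/P)^2\le e^{-2d}/m$,

$$\mathbb E\,e^{-t\|v-w\|_2^2}=\Big[\frac1m\Big(\frac{1+e^{-4t}}2\Big)^d+\frac{m-1}m\,e^{-2td}\Big]^s\le\Big[\frac1m\Big(\frac{1+e^{-4}}2+e^{-2}\Big)^d\Big]^s.$$

The last inner parenthesis is less than $2/3<e^{-2/5}$. Finally, $m^2\ge m+1>P/s$ gives $m\ge(P/s)^{2/5}$. □

### A.2 Proof of the main theorem

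*Proof.* Define $a>0$ by $a^2sd=sL/(\phi_+n)$, and set $\eta_v=aAv$ for $v\in V$. Assumption 1 gives $\|\eta_v\|_2^2\le sL$. The rows in (1) have norm at most $2\sqrt d$, so $\|\eta_v\|_\infty\le2asd\le M$ by the condition on $n$. Hence $\eta_v\in\mathcal G_{s,M}$.

Draw $v$ uniformly from $V$, and then $Y\sim\mathbb P_{\eta_v}$. Given an estimator $\widehat\eta$, choose $\widehat v\in V$ with $\eta_{\widehat v}$ nearest to $\widehat\eta$. By the triangle inequality and Assumption 1,

$$\|\widehat\eta-\eta_v\|_n^2\ge\tfrac14\|\eta_{\widehat v}-\eta_v\|_n^2\ge\tfrac14\phi_-a^2\|v-\widehat v\|_2^2.\tag{3}$$

Cancelling the likelihood and applying Lemma 2 for each fixed $y$ gives

$$\mathbb E\Big[e^{-t\|v-\widehat v\|_2^2}\,\frac{\mathbb P_0(Y)}{\mathbb P_{\eta_v}(Y)}\Big]=\sum_y\mathbb P_0(y)\,\mathbb E_v\,e^{-t\|v-\widehat v(y)\|_2^2}\le e^{-2sL/5}.\tag{4}$$

By Lemma 1 with $x=-\eta_v$, the logarithm of the likelihood ratio in (4) has mean at least $-sL/8$. Taking logarithms in (4) and using Jensen's inequality therefore yields

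$$t\,\mathbb E\|v-\widehat v\|_2^2\ge\Big(\frac25-\frac18\Big)sL\ge\frac{sL}4=\frac{tsd}4.\tag{5}$$

By (3) and (5), the average risk of $\widehat\eta$ is at least $\phi_-a^2sd/16=\phi_-sL/(16\phi_+n)$. So is its maximum risk. □

### A.3 Proof of Proposition 1

*Proof.* Now let $a^2sd$ equal the minimum in the proposition, so that $\|\eta_v\|_2^2\le sL$ still holds. Given the support of $v$, each coordinate of $\eta_v$ is a sum $\sum_kc_k\epsilon_k$ of independent signs with $\sum_kc_k^2\le4a^2sd$. Hoeffding's inequality gives

$$\mathbb P\Big(\Big|\sum_kc_k\epsilon_k\Big|>M\Big)\le2\exp\Big(-\frac{M^2}{2\sum_kc_k^2}\Big)\le\frac1{32n}.$$

Hence at least $31/32$ of the vectors $v\in V$ have $\eta_v\in\mathcal G_{s,M}$. Draw $v$ uniformly from these. The bound in (4) grows by a factor of at most $32/31$. Since $sL\ge1+\log2$, the loss in (5) is at most $\log(32/31)\le sL/40$. As $\frac25-\frac18-\frac1{40}=\frac14$, the risk is again at least $\phi_-a^2sd/16$. □

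## B PROOF OF THEOREM 2

Let $\zeta$ be the centered noise at $\eta=Au^\star$. For any $\lambda>0$, put

$$\theta=n\lambda^2/16,\qquad\rho=P\,2^{d/2}e^{-\theta/2}.$$

For $T\subseteq[P]$, let $\Pi_T$ be the orthogonal projection onto the span of the columns of the $A_p$, $p\in T$. Choose $\widehat T$ to maximize $\|\Pi_T\zeta\|_2^2-\theta|T|$, and set $b=\Pi_{\widehat T}\zeta$. These objects are used only in the analysis.

**Lemma 3.** *Under Assumption 2:*

1. *$\|A_p^\top(\zeta-b)\|_2\le n\lambda/2$ for every $p$;*
2. *$\|b\|_2^2\ge\theta|\widehat T|$;*
3. *$\mathbb E\|b\|_2^2\le2\rho$.*

*Proof.* Let $b'=\Pi_{\widehat T\cup\{p\}}\zeta$. By Pythagoras and maximality, $\|b'-b\|_2^2=\|b'\|_2^2-\|b\|_2^2\le\theta$. Hence $A_p^\top(\zeta-b)=A_p^\top(b'-b)$ has norm at most $2\sqrt{n\theta}=n\lambda/2$. Comparing $\widehat T$ with the empty set gives the second claim.

A likelihood ratio has mean one, so Lemma 1 gives

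$$\mathbb E\,e^{\langle x,\zeta\rangle}\le e^{\|x\|_2^2/8}\qquad(x\in\mathbb R^n).\tag{6}$$

With an independent $G\sim N(0,I_n)$, it follows that for each fixed $T$,

$$\mathbb E\,e^{\|\Pi_T\zeta\|_2^2}=\mathbb E\,e^{\sqrt2\langle\Pi_TG,\zeta\rangle}\le\mathbb E\,e^{\|\Pi_TG\|_2^2/4}=2^{\operatorname{rank}(\Pi_T)/2}\le2^{d|T|/2}.$$

The second claim gives $\|b\|_2^2/2\le\|b\|_2^2-\theta|\widehat T|/2$. Therefore

$$e^{\mathbb E\|b\|_2^2/2}\le\mathbb E\,e^{\|b\|_2^2/2}\le\sum_{T\subseteq[P]}\mathbb E\,e^{\|\Pi_T\zeta\|_2^2-\theta|T|/2}\le(1+\rho/P)^P\le e^\rho.\qquad\square$$

The next lemma is the usual cone argument (Bickel et al., 2009), applied to $\zeta-b$.

**Lemma 4.** *Under Assumptions 2 and 3, for every outcome of the labels,*

$$\mu_M\|A(\widehat u-u^\star)\|_n\le\|b\|_n+\tfrac32\lambda\sqrt{s/\kappa}.$$

*Proof.* Put $\Delta=\widehat u-u^\star$ and $r=\|A\Delta\|_n$. The segment from $\widehat u$ to $u^\star$ is feasible in (2). First-order optimality along it, with the convexity of $\Gamma$, gives

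$$\tfrac1n\langle\sigma(A\widehat u)-\sigma(Au^\star),A\Delta\rangle\le\tfrac1n\langle\zeta,A\Delta\rangle+\lambda[\Gamma(u^\star)-\Gamma(\widehat u)],$$

where $\sigma$ acts coordinatewise. The left side is at least $\mu_Mr^2$. Writing $\zeta=b+(\zeta-b)$ and using Lemma 3, the noise term is at most $\|b\|_nr+\frac\lambda2\Gamma(\Delta)$. The triangle inequality gives $\Gamma(u^\star)-\Gamma(\widehat u)\le\Gamma(\Delta_S)-\Gamma(\Delta_{S^c})$. Thus

$$\mu_Mr^2\le\|b\|_nr+\tfrac\lambda2\big[3\Gamma(\Delta_S)-\Gamma(\Delta_{S^c})\big].$$

The bracket is at most $3r\sqrt{s/\kappa}$. This is trivial if the bracket is negative, and otherwise it follows from Cauchy–Schwarz and Assumption 3. Divide by $r$, the case $r=0$ being immediate. □

*Proof of Theorem 2.* Here $\theta=2K\ge1$ and $\rho\le\delta/2$. By Lemma 3 and Markov's inequality,

$$\mathbb P(b\ne0)\le\mathbb P(\|b\|_2^2\ge\theta)\le2\rho/\theta\le\delta.$$

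When $b=0$, Lemma 4 gives the stated bound, because $\frac94\lambda^2=72K/n$. □

## C PROOF OF THEOREM 3

*Proof.* (a) Here $\theta=4K_s$ with $K_s\ge1$, so $\rho\le P2^{d/2}e^{-K_s}\le s\delta/6$. By Lemma 3 and Markov's inequality, $\|b\|_2^2\le s$ with probability at least $1-\delta$. On this event, Lemma 4 and $\kappa\le4$ give

$$\mu_M\|A(\widehat u-u^\star)\|_n\le\sqrt{\frac sn}+12\sqrt{\frac{sK_s}{\kappa n}}\le14\sqrt{\frac{sK_s}{\kappa n}}.$$

(b) Here $\theta=2L$, so $\rho\le s$ and $\mathbb E\|b\|_2^2\le2s$. Taking $L^2$ norms in Lemma 4 gives

$$\mu_M\big(\mathbb E\|A(\widehat u-u^\star)\|_n^2\big)^{1/2}\le\sqrt{\frac{2s}n}+6\sqrt{\frac{2sL}{\kappa n}}\le8\sqrt{\frac{2sL}{\kappa n}}.\qquad\square$$

## D THE DESIGN CONSTANT IN THEOREM 1

**Proposition 2.** *Fix $d,P\ge2$ and $s=1$. For every multiple $n$ of $2Pd$, there is a design with $\|h_{ij}\|_2\le1$ that satisfies Assumption 1 with constants independent of $n$, and for which $\mathfrak R_n(\mathcal G_{1,M})\le88d/(\mu_M^2n)$.*

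This bound does not grow with $P$. Hence $\phi_-/(16\phi_+)$ cannot be replaced by a numerical constant in Theorem 1, even for large $d$, $P$ and $n$.

*Proof.* **The design.** Let $g_p=(p,1,\dots,1)^\top$ for $0\le p\le P$, and retain $g_1,\dots,g_P$. For $j\in[P]$, the open cone $\{x:x^\top g_{j-1}<0<x^\top g_j\}$ contains $e_1-(j-\frac12)e_2$. It therefore contains a basis $B_j$ of unit vectors. These vectors are active under $g_p$ exactly when $p\ge j$, while $e_1,\dots,e_d$ are active under every retained direction.

Set $h_{i0}=0$. Let the $h_{i1}$ list $B_1,\dots,B_P$ and $P$ copies of the standard basis, with the whole list repeated $n/(2Pd)$ times. The $P$ patterns are distinct and have positive Gaussian probability.

Suppose $A_px+A_qx'=0$ with $p<q$. The rows from $B_q$ give $x'=0$, and the standard basis rows then give $x=0$. Thus Assumption 1 holds. Repetition does not change its constants.

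**The risk.** Let $\eta^\star=A_px$, and let $\widehat\eta=A_q\widehat x$ maximize the likelihood over the compact set $\mathcal G_{1,M}$. Put $w_j=(A_j-A_p)x$ and

$$D=\widehat\eta-\eta^\star=A_q(\widehat x-x)+w_q.$$

The standard basis rows give $\|\widehat x-x\|_2^2\le2d\|D\|_2^2/n$. All rows have norm at most one, so $\|w_q\|_2\le(1+\sqrt{2d})\|D\|_2\le3\sqrt d\,\|D\|_2$. Define

$$\beta=\frac{\mu_M}{72d},\qquad W=\max_j\|A_j^\top\zeta\|_2,\qquad Q=\max_j\big\{\langle\zeta,w_j\rangle-\beta\|w_j\|_2^2\big\}\ge0.$$

Taylor's theorem and the maximality of $\widehat\eta$ give the first inequality in

$$\frac{\mu_M}2\|D\|_2^2\le\langle\zeta,D\rangle\le W\sqrt{\frac{2d}n}\,\|D\|_2+Q+\frac{\mu_M}8\|D\|_2^2\le\frac{4dW^2}{\mu_Mn}+Q+\frac{\mu_M}4\|D\|_2^2.$$

The patterns are nested, so $A_j^\top\zeta$ is a martingale in $j$. Doob's $L^2$ inequality gives $\mathbb EW^2\le4\,\mathbb E\|A_P^\top\zeta\|_2^2\le n$.

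As $j$ moves away from $p$ in either direction, the increments of $w_j$ have disjoint supports. By (6), $\exp\{8\beta(\langle\zeta,w_j\rangle-\beta\|w_j\|_2^2)\}$ is then a nonnegative supermartingale starting at one. Such a process exceeds a level $c$ with probability at most $1/c$. Hence $\mathbb P(Q>z)\le2e^{-8\beta z}$, and $\mathbb EQ\le1/(4\beta)=18d/\mu_M$.

Combining these bounds gives $\frac{\mu_M}4\mathbb E\|D\|_2^2\le22d/\mu_M$, which is the claim. □
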